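# On Adaptive Entropy Control in Tabular LLM-RL: It Can Lose to Every Constant Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Several LLM-RL algorithms tune the coefficient of a token-level entropy bonus online to keep the entropy near a target. AEnt (Shen, 2025) does this for a clamped entropy and confines the coefficient to an interval $[\lambda_{\rm low},\lambda_{\rm high}]$. One might hope that such a method eventually does no worse than the worst constant in that interval. We show that this is false for tabular softmax policies trained with exact gradients.

Fix any gain, any clamping level that keeps $k\ge2$ tokens, and any entropy band that meets an explicit width condition. We construct tasks of arbitrarily long horizon $H$, with base policies, on which every constant coefficient converges to within $(4+2\log k)\lambda_{\rm high}$ of the optimal return. The adaptive coefficient loses $\Omega(\lambda_{\rm high}H)$ at every step. With the entropy hyper-parameters of AEnt's two main experiments, and a large enough horizon and return scale, it never earns 5% of the optimum, although the entropy stays within $0.01$ of its band.

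The result extends to all controllers that track a single target within the interval with bounded reaction time, and to all non-constant periodic schedules. In contrast, without clamping, a schedule with vanishing increments is asymptotically no worse than the worst constant on every task.

## 1 Introduction

Policy-gradient training of LLMs tends to drive the policy entropy down, and an entropy bonus is the classical remedy. Its coefficient $\lambda$ is hard to choose. A small value has little effect, while a large one biases the policy. For a fixed coefficient, Shen (2025, Proposition 2) bounds the bias of maximum entropy RL by a term of order $\lambda H\log|\mathcal A|$, where $H$ is the response length and $\mathcal A$ is the vocabulary.

Shen then proposes AEnt, which has two components. It computes the entropy on the most likely tokens only. It also raises or lowers $\lambda$, within a fixed interval, whenever that entropy leaves a prescribed band. Experiments support both components, but the theory covers neither.

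The natural way to extend the theory is to compare the adaptive run with the constants it can choose from. If every constant in the interval leads to a nearly optimal policy, it seems that moving among them should be harmless. However, the coefficient affects which prefixes are visited, and a prefix is trained in proportion to how often it is visited. When the coefficient varies, different parts of the policy can therefore be trained at different effective coefficients.

In this work, we show that this effect can remove almost all of the return. We use the source's model, a tabular softmax policy on a token tree, with exact gradients. There are two contributions.

- **A lower bound for adaptive entropy control.** Under a condition on the band, we construct a task and a base policy on which every constant coefficient has a bias independent of $H$, while AEnt has a bias linear in $H$ at all times (Theorem 1). Some of these constants also reach the entropy band. The theorem applies to a general class of controllers.
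- **Which variations of the coefficient are safe.** Every non-constant periodic schedule fails in the same way on some task, however small its amplitude (Theorem 2). Schedules with vanishing increments succeed on our tasks. Without clamping, they are asymptotically no worse than the worst constant on all tasks (Proposition 1).

### 1.1 Related works

**Adaptive entropy control.** Tuning a temperature toward a target entropy was popularized by soft actor-critic (Haarnoja et al., 2018). He et al. (2025) and Shen (2025) tune the coefficient of a token-level bonus for LLMs. Yang et al. (2025) apply proportional-integral control to the weights of positive and negative samples, and give convergence theorems for the entropy error. Those theorems concern a different update and do not bound the return.

**Negative results for policy gradient.** Softmax policy gradient can take exponential time (Li et al., 2023). Lagrangian methods for constrained RL can oscillate around a solution (Stooke et al., 2020; Moskovitz et al., 2023). In MDPs with cycles, the Boltzmann operator can have several fixed points (Asadi & Littman, 2017), and Neu et al. (2017) argue that the A3C form of the entropy bonus may fail to converge. Our tasks have no cycles, every constant coefficient converges on them, and the adaptive run never approaches a good policy. We know of no earlier separation between an entropy controller and all constants in its range.

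**Ideas used here.** That switching among systems can reverse their common behavior is familiar from Parrondo's paradox (Harmer & Abbott, 1999) and switched systems (Liberzon, 2003). Averaging and relay oscillation are classical tools of control theory. Our ladders exploit the failure of the Boltzmann operator to be a non-expansion (see Asadi & Littman, 2017). The limit policies are the logit agent quantal response equilibria of McKelvey & Palfrey (1998), and our tracking lemma adapts the contraction argument of Mei et al. (2020).

## 2 Preliminaries

In this section, we define the tasks, the policy update and the class of controllers.

**Tasks and policies.** A task has a finite vocabulary $\mathcal A$, a finite prompt set $\mathcal D$, a horizon $H$ and rewards $r(s,a)\in[0,1]$. A state is a prompt followed by fewer than $H$ tokens. The policy is $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. We write $Q(s,a)$ and $A(s,a)$ for its unregularized action values and advantages. We write $d(s)$ for the probability that a rollout from a uniformly drawn prompt passes through $s$. The expected return at training step $i$ is $V^i$.

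**Clamped entropy.** Fix $2\le k\le|\mathcal A|$. Let $\mathcal A(s)$ be the $k$ most likely tokens at $s$. Let $\tilde\pi(\cdot|s)$ be the policy renormalized on them, and let $\tilde h(s)$ be its entropy. The case $k=|\mathcal A|$ gives the usual bonus. The entropy per token at step $i$ is
$$h_i=\frac1H\sum_s d(s)\tilde h(s).$$
We read the bands reported by Shen (2025) as per-token values. To use the sum over tokens, multiply the band by $H$ and divide the gain by $H$.

**Policy update.** AEnt evaluates its bonus on prefixes drawn from the sampling policy, so $d$ is not differentiated. One exact on-policy gradient step is
$$\theta^{i+1}_{s,a}=\theta^i_{s,a}+\eta\, d(s)\Big[\pi(a|s)A(s,a)-\lambda_i\mathbf 1_{a\in\mathcal A(s)}\,\tilde\pi(a|s)\big(\log\tilde\pi(a|s)+\tilde h(s)\big)\Big].\tag{2.1}$$
Throughout, we assume
$$\lambda_i\in[\lambda_{\rm low},\lambda_{\rm high}],\qquad 0<\lambda_{\rm low}<\lambda_{\rm high}\le1,\qquad 0<\eta\le1/\lambda_{\rm high},$$
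and we write $\rho=\lambda_{\rm high}/\lambda_{\rm low}$.

**Controllers.** Given a band $0<h_{\rm low}\le h_{\rm high}<\log k$ and a gain $\beta>0$, AEnt sets
$$\lambda_{i+1}={\rm Proj}_{[\lambda_{\rm low},\lambda_{\rm high}]}\big[\lambda_i+\beta(h_{\rm low}-h_i)_+-\beta(h_i-h_{\rm high})_+\big].\tag{2.2}$$
More generally, we call a history-dependent rule for $\lambda_i$ *responsive* if it has two properties.

- **(R1)** For each $\zeta>0$ there is a reaction time $N(\zeta)$. If the entropy was at most $h_{\rm low}-\zeta$ in each of the last $N(\zeta)$ steps, the coefficient is $\lambda_{\rm high}$. If it was at least $h_{\rm high}+\zeta$ in each of them, the coefficient is $\lambda_{\rm low}$.
- **(R2)** If $h_{\rm low}<h_{\rm high}$, a coefficient at $\lambda_{\rm high}$ stays there while $h_i\le h_{\rm high}$, and a coefficient at $\lambda_{\rm low}$ stays there while $h_i\ge h_{\rm low}$.

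Rule (2.2) is responsive with $N(\zeta)=\lceil1/(\beta\zeta)\rceil$. It remains responsive with a finite warm-up, or when applied to $\log\lambda$. For a single target $h_{\rm low}=h_{\rm high}$, only (R1) is required.

## 3 A theory on time-varying entropy coefficients

In this section, we first give a condition under which varying the coefficient is harmless, and then state the lower bounds. All proofs are in Appendix A.

For each $\lambda>0$, backward induction gives a unique policy with
$$\pi^\lambda(a|s)\propto\exp\big(Q^{\pi^\lambda}(s,a)/\lambda\big),$$
and this policy depends continuously on $\lambda$.

**Proposition 1 (Vanishing increments are safe).** *Let $k=|\mathcal A|$. For any task and any initial logits, if $\lambda_{i+1}-\lambda_i\to0$, then $\pi_{\theta^i}-\pi^{\lambda_i}\to0$. In particular,*
$$\liminf_i V^i\ \ge\ \min_{\lambda\in[\lambda_{\rm low},\lambda_{\rm high}]}V^{\pi^\lambda}.$$

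Next we show how badly this conclusion can fail for a controller with a fixed gain. Define
$$q(x)=\frac{k-1}{e^x+k-1},\qquad P(x)=\frac{\lfloor k/2\rfloor e^x}{\lfloor k/2\rfloor e^x+\lceil k/2\rceil},$$
$$\Gamma=\max_{g>0}\,g\big(q(g)-q(\rho g)\big)>0,\qquad \kappa=P(\Gamma)-P(0)>0.$$

**Theorem 1 (Bound under adaptive entropy control).** *Fix a responsive controller, a number $\epsilon>0$, and a number $\mu$ with*
$$\frac{h_{\rm high}-h_{\rm low}}{\kappa}<\mu\log k\le\min\{2h_{\rm low},\ \log k-h_{\rm low}\}.\tag{3.1}$$
*There is a constant $C$, depending only on $k,\rho,\mu,\epsilon$, the band and $N(\cdot)$, with the following property. For every $R\ge C\lambda_{\rm high}$, there are a task and initial logits such that the optimal return is $R$, the horizon satisfies $H\le CR/\lambda_{\rm high}$, rewards occur only in the last $\lceil R\rceil$ positions, and:*

*(I) Under every constant $\lambda\in[\lambda_{\rm low},\lambda_{\rm high}]$, the policy converges and*
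$$\lim_i V^i\ge R-(4+2\log k)\lambda_{\rm high}.\tag{3.2}$$
*The same bound holds for $\liminf_iV^i$ under every schedule with vanishing increments. Each value in the band is the limiting entropy of some constant.*

*(II) Under the controller, from any initial coefficient, every step $i\ge0$ satisfies*
$$V^i\le\mu R\qquad\text{and}\qquad h_{\rm low}-\epsilon\le h_i\le h_{\rm low}+\tfrac{\lceil k/2\rceil}{k}\,\mu\log k.$$

**Adaptation can create a bias of order $\lambda H$.** The bias in (I) does not depend on the horizon. The loss in (II) is at least $(1-\mu)\lambda_{\rm high}H/C$. So good performance of all constant coefficients on a task cannot certify AEnt on that task.

For a single target, (3.1) holds for all small $\mu>0$, and the controller earns an arbitrarily small share of the optimum. If $\lambda_{\rm high}\le1/C$, we may take $R=1$, so that the task has a single outcome reward in $[0,1]$.

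**The reported hyper-parameters satisfy the condition.** The two main experiments of Shen (2025) keep 67% and 75% of a vocabulary of about $1.5\times10^5$ tokens. Thus $10^5\le k\le2\times10^5$. Taking $g=9$ gives $\Gamma\ge8.3$ and $\kappa\ge0.499$ in both cases. With $\epsilon=0.001$, Theorem 1 gives the following values.

| Setting | Band | $\rho$ | $\mu\log k$ | Return of AEnt | Entropy of AEnt |
|---|---|---|---|---|---|
| (a) | $[0.15,0.24]$ | 15 | 0.184 | $\le0.016R$ | in $[0.149,0.243]$ |
| (b) | $[0.35,0.62]$ | 25 | 0.55 | $\le0.048R$ | in $[0.349,0.626]$ |

Here $R$ and $H$ are those of the constructed task. An entropy plot would suggest that the controller is working.

One might try to repair the controller by making its oscillations smaller or faster. The next result shows that no periodic pattern is safe on all tasks.

**Theorem 2 (Bound under periodic schedules).** *Fix $k$, $\eta$, $\mu\in(0,1)$ and a non-constant periodic sequence in $[\lambda_{\rm low},\lambda_{\rm high}]$. For all sufficiently large $R$, there are a single-prompt task with optimal return $R$ and $H=O(R)$, and initial logits, with the following properties. Every constant coefficient in the interval satisfies (3.2), while the periodic schedule gives $V^i\le\mu R$ for all $i$.*

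## 4 The construction: an oscillator and a trap

In this section, we describe the two kinds of prompts behind Theorem 1. They share no parameters and interact only through the coefficient.

### 4.1 Prompts that keep the coefficient oscillating

A fraction slightly below $\mu$ of the prompts contain two decisions. The first chooses between a high-entropy and a low-entropy continuation. The second lies inside the low-entropy continuation.

Raising $\lambda$ immediately flattens the first decision. We arrange for this to *lower* the measured entropy. Over time, it also degrades the second decision, which moves the first decision toward the high-entropy continuation. Each correction therefore starts in the wrong direction and later crosses the whole band. The coefficient alternates between its two limits forever.

### 4.2 Prompts that fail under oscillation

Each remaining prompt begins with a *gate* between two branches. One branch is learned when the coefficient is below a threshold, and the other is learned when it is above that threshold. Under any constant, at least one is learned, and the gate attains nearly its value.

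Under oscillation, the gate visits the first branch mostly while $\lambda$ is high, because that is when the gate explores. This branch is trained at an effective coefficient that is too high for it. The second branch is visited at all times, and its effective coefficient is too low for it. Neither is learned.

Both branches are built from *ladders*, which are long chains of decisions with exits of decreasing payoff. A ladder turns a small error in the coefficient into a loss proportional to its length. We set the relative speeds of all decisions by inserting tokens that do not affect the reward. These split a decision among many prefixes and slow it down without changing its value.

## 5 Conclusion and future directions

We showed that an adaptive entropy coefficient can lose almost all of the return on a task where every constant in its range is nearly optimal. Letting the gain in (2.2) decay to zero removes this failure on our tasks, and on all tasks when there is no clamping.

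The results concern worst-case tasks with graded rewards, chosen base policies and plain exact gradients. The guarantees for constant coefficients are asymptotic, and we did not estimate $C$ numerically. We make no claim that the failure occurs at the horizons or on the datasets of Shen (2025). It remains open whether it survives sampling noise, normalized advantages or Adam, and whether Proposition 1 has an analogue for all tasks under clamping.

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
- T. Haarnoja et al. Soft actor-critic algorithms and applications. arXiv:1812.05905, 2018.
- G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature* 402, 1999.
- J. He et al. Skywork Open Reasoner 1 technical report. arXiv:2505.22312, 2025.
- G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
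- D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
- R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics* 1, 1998.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.
- T. Moskovitz et al. ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs. ICML, 2023.
- G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- H. Shen. On entropy control in LLM-RL algorithms. arXiv:2509.03493, 2025.
- A. Stooke, J. Achiam and P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. ICML, 2020.
- K. Yang et al. EntroPIC: Towards stable long-term training of LLMs via entropy stabilization with proportional-integral control. arXiv:2511.15248, 2025.

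## A Appendix

### A.1 Notations omitted in Section 4

**Units.** Except in the proof of Proposition 1, we divide rewards and coefficients by $\lambda_{\rm high}$ and multiply $\eta$ by $\lambda_{\rm high}$. This leaves (2.1) unchanged. Then $\eta\le1$ and $\lambda_i\in[\ell,1]$, where $\ell=1/\rho$. Put
$$M=R/\lambda_{\rm high}\ge R,\qquad B=\rho(M+1),\qquad p(x)=1-q(x).$$
For $x\ge0$, we have $e^{-x}/2\le q(x)\le ke^{-x}$.

**Skeletons.** A *skeleton* assigns a finite binary tree to each prompt. Each leaf has a *payoff* and a *label* in $[0,1]$. Each internal node $s$, called a *fork*, has a *size* $j_s\in\{1,\dots,k-1\}$, an integer *delay* $m_s\ge0$ and a logit $x_s$. Unless stated otherwise, sizes are 1 and delays are 0. The fork selects its first and second child with probabilities
$$p_s=\frac{j_se^{x_s}}{j_se^{x_s}+k-j_s},\qquad q_s=1-p_s.$$

The *value* of a node is its expected payoff. Let $\Delta_s$ be the value of the first child of $s$ minus that of the second. Let $d_s$ be the probability of reaching $s$ from its root. The *length* of the skeleton is the largest sum of $m_s+1$ along a path.

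Let $c_s$ be the product of $k^{m_{s'}}$ over $s$ and its ancestors, times a factor $j_{s'}$ or $k-j_{s'}$ for each first or second branch taken on the way to $s$. The *rate* of $s$ is
$$\alpha_s=\frac{\eta}{|\mathcal D|\,c_s}\Big(\frac1{j_s}+\frac1{k-j_s}\Big)\le2.$$
We study the recursion
$$x_s^{i+1}=x_s^i+\alpha_s\,d_s\,p_sq_s\,\big(\Delta_s-\lambda_ix_s^i+\xi_s^i\big),\tag{A.1}$$
where $\xi$ is a small error. We often use that the new logit is a convex combination of $x_s^i$ and $(\Delta_s+\xi_s^i)/\lambda_i$.

**Stationary points.** We call $x$ *$\lambda$-stationary* if $|\Delta_s-\lambda x_s|\le1$ at every fork. At such a point,
$$\text{value of a fork}\ \ge\ \text{value of its better child}-(1+\log k).\tag{A.2}$$
Indeed, let $y=|\Delta_s|$. The claim is clear if $y\le1$. Otherwise $x_s$ has the sign of $\Delta_s$ and $|x_s|\ge y-1$. The loss is then at most $y\min\{1,ke^{1-y}\}\le1+\log k$.

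### A.2 Preliminary lemmas

Write $J(\pi)={\rm Diag}(\pi)-\pi\pi^\top$. For $k=|\mathcal A|$, let $y_s$ be the logit vector at $s$ minus its mean. Then (2.1) reads
$$y_s^{i+1}=y_s^i+\eta\,d(s)\,J(\pi(\cdot|s))\big(Q(s,\cdot)-\lambda_iy_s^i\big).\tag{A.3}$$

**Lemma 1 (Tracking).** *Suppose that all $y_s^i$ are bounded and satisfy (A.3) up to an additive $o(1)$, and that $\lambda_{i+1}-\lambda_i\to0$. Then $\pi_{\theta^i}-\pi^{\lambda_i}\to0$.*

*Proof.* All token probabilities and all $d(s)$ are bounded away from zero. We use backward induction on $s$. By the claim for its descendants, $Q(s,\cdot)-Q^{\pi^{\lambda_i}}(s,\cdot)\to0$.

Let $v^i$ be $y_s^i$ minus the centered version of $Q^{\pi^{\lambda_i}}(s,\cdot)/\lambda_i$. The latter vector is uniformly continuous in $\lambda_i$, so
$$v^{i+1}=\big(I-\eta\,d(s)\lambda_iJ\big)v^i+o(1).$$
The symmetric matrix $J$ preserves zero-sum vectors. For such a vector,
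$$\min_a\pi(a|s)\,\|v\|^2\le{\rm Var}_\pi(v)=v^\top Jv\le\|v\|^2.$$
Since $\eta d(s)\lambda_i\le1$, we get $\|v^{i+1}\|\le(1-c)\|v^i\|+o(1)$ for some $c>0$. Hence $v^i\to0$. ∎

**Lemma 2 (From skeletons to tasks).** *Fix $\nu,\zeta\in(0,1)$ and $C_0>0$, and let $M$ be large in terms of $k,\rho,\nu,\zeta,C_0$. Take a skeleton of length at most $C_0M$ with payoffs in $[\nu M,M]$ and initial logits $|x_s^0|\le B$. There are a task with $H=O(M)$, rewarded only in its last $\lceil R\rceil$ positions, and initial logits with the following properties.*

*(a) The optimal return of each prompt is the largest payoff in its tree.*

*(b) For any coefficient sequence, (2.1) induces (A.1) with $|\xi_s^i|\le\zeta$ and $|x_s^i|\le B$. Prompts with identical trees and initial logits evolve identically.*

*(c) $V^i$ is within $\zeta$ of the expected payoff, and $h_i$ is within $\zeta$ of $\log k$ times the expected label.*

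*(d) There is a continuous family of policies $\bar\pi^\lambda$ such that $\pi_{\theta^i}-\bar\pi^{\lambda_i}\to0$ whenever $\lambda_{i+1}-\lambda_i\to0$. The fork logits of $\bar\pi^\lambda$ satisfy $|\Delta_s-\lambda x_s|\le\zeta$.*

*Proof.* **Construction.** Call $k$ fixed tokens *core* and the others *spare*. A spare token earns nothing and leads to a *dead* prefix, after which all rewards are zero. Live positions are of three kinds.

- At a *free* position, all core tokens have the same continuation.
- At a position representing a fork $s$, $j_s$ core tokens lead to its first child and the other core tokens lead to its second. This position is preceded by $m_s$ free positions.
- At a *locked* position, one core token continues and all other tokens lead to dead prefixes.

Let $H_0=\lceil C_0M\rceil+\lceil M\rceil$ and $H=C'H_0$, where $C'$ is a large integer constant. After a leaf with payoff $w$ and label $\chi$, put $\lfloor(1-\chi)(H-H_0)\rfloor$ locked positions, and then free positions up to the horizon. At least $\lceil M\rceil$ final positions are free. In the last $\lceil R\rceil$ of them, each core token earns $w/\lceil R\rceil$. This is at most 1 in the original units, and (a) follows.

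Initialize the first group of tokens at fork $s$ with logit $x_s^0$. Give the continuing token at each locked position logit $\nu M/2$. Give all other core tokens logit 0, and give spare tokens logit $-\Lambda$.

**Without spare tokens.** By induction and symmetry, prefixes representing the same position have equal logits and equal visitation probabilities. Tokens in the same group keep equal logits. Free and dead positions therefore stay uniform.

At a fork or locked position, let $x$ and $\Delta'$ be the differences in logit and in action value between the two groups. The bracket in (2.1) equals $p_sq_s(\Delta'-\lambda x)/j_s$ on the first group and $-p_sq_s(\Delta'-\lambda x)/(k-j_s)$ on the second. Each of the $c_s$ prefixes representing fork $s$ has probability $d_s/(|\mathcal D|c_s)$. This gives (A.1) with $\xi=\Delta'-\Delta_s$.

Since $|\Delta'|\le M$, convexity keeps every $|x|\le B$. While all locked logit differences are at least $\nu M/2$, a rollout from any live prefix dies with probability at most $\omega=Hke^{-\nu M/2}$. At locked positions we then have
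$$\Delta'\ge\nu M-M\omega\ge\nu M/2+1,$$
so convexity preserves their lower bound. Both invariants tolerate an additional error of size 1 in $\Delta'$. At forks, $|\Delta'-\Delta_s|\le M\omega$, and the return is within $M\omega$ of the expected payoff. Note that $M\omega\to0$ as $M\to\infty$.

A surviving response with label $\chi$ has at least $\chi H-H_0$ free positions and at most $\chi H+H_0+1$ positions that are not locked. Free positions have entropy $\log k$, and the entropy of locked positions tends to zero as $M\to\infty$. Taking $C'$ and then $M$ large makes all errors in (b) and (c) at most $\zeta/2$.

**With spare tokens.** The same symmetries hold. The update conserves the sum of the logits at each state. While the core tokens are the top $k$, no spare logit increases, because spare tokens have action value zero. So the mean core logit never decreases, and it starts at or above $-B$. While core logits differ by at most $B$, each is therefore at least $-2B$.

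For $\Lambda>2B$, the core tokens are then the top $k$, and the spare mass is at most $|\mathcal A|e^{2B-\Lambda}$. As $\Lambda\to\infty$, the update of each $x$, the return and the entropy converge to their values without spare tokens, uniformly over $|x|\le B$. On this compact set, the factors multiplying $\Delta'-\lambda x$ are bounded below. So for large $\Lambda$ the additional errors are at most $\zeta/2$. This closes the induction and proves (b) and (c).

**Convergence.** Dead states never change. At live states, the visitation probability and the value are bounded below. A spare logit thus falls by at least a constant times its probability at each step. Either it tends to $-\infty$, or these probabilities are summable. In both cases its probability tends to zero.

The centered core logits therefore satisfy (A.3), up to $o(1)$, for the task without spare tokens. Lemma 1 gives (d), since $\lambda x_s=\Delta'$ at the limit policy. ∎

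**Ladders.** Fix $\gamma\in(0,1/9]$, let $X$ be a large constant, and put $Y=(1+\gamma)X$. A *ladder* has a top $U$, a height $K>0$ and a threshold $\vartheta\in[\ell/2,1]$. Set
$$g=\vartheta X,\qquad \sigma=g\,q(X),\qquad L=\lceil K/\sigma\rceil,\qquad w_n=U-g-(n-1)\sigma.$$
The ladder has forks $1,\dots,L$, with fork $L$ as its root. The first child of fork $n$ is node $n-1$, where node 0 is a leaf with payoff $U$. The second child, called *exit $n$*, is a subtree whose payoffs are at most $w_n$.

The ladder is *plain* if each exit $n$ is a leaf with payoff $w_n$. Write $V_n$ for the value of node $n$. Note that $w_n\ge U-K-X$ for $n\le L$, and that $1/\sigma\le4e^X/(\ell X)$.

**Lemma 3 (Ladder estimates).** *For $X$ large in terms of $k,\ell,\gamma$, every ladder satisfies the following, where $\lambda\in[\ell,1]$.*

*(a) If $x_m\le X$ for all $m<n$, then $V_{n-1}\le w_n+g$. In particular, if all $x_n\le X$, then $V_L\le U-K$.*

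*(b) If the ladder is plain, $K=2X$ and all $x_n\ge Y$, then all $\Delta_n\ge g$ and $V_L\ge U-1$.*

*(c) If the ladder is plain and $\lambda$-stationary with $\lambda\ge\vartheta+\gamma$, then $V_L\le U-K$.*

*(d) Suppose the ladder is $\lambda$-stationary. If $\lambda\le\vartheta-3\gamma$, or if each exit $n$ has value at most $w_n-2X$, then $V_L\ge U-1$.*

*Proof.* We may assume $\gamma X\ge1$.

(a) We have $V_0=w_1+g$. If $V_{n-1}\le w_n+g$ and $x_n\le X$, then
$$V_n\le w_n+p(X)g=w_{n+1}+g.$$
Finally, $w_{L+1}+g=U-L\sigma\le U-K$.

(b) The same induction with reversed inequalities gives $\Delta_n\ge g$. Also $V_{n-1}-V_n=q(x_n)\Delta_n\le3Xq(Y)$, and $L=O(e^X)$. The total loss is $O(Xe^{-\gamma X})$, which is at most 1 for large $X$.

(c) If $x_m\le X$ for all $m<n$, then (a) gives $\Delta_n\le g$. Hence $x_n\le(\vartheta X+1)/\lambda\le X$. The claim follows by induction and (a).

(d) Suppose inductively that $V_{n-1}\ge U-1$. Then
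$$\lambda x_n\ge\Delta_n-1\ge g-2+(n-1)\sigma,$$
with an additional $2X$ on the right in the second case. In the first case, $\lambda Y\le(\vartheta-2\gamma)X\le g-2$. In the second, $\lambda Y\le2X-2$. Either way, $x_n\ge Y+(n-1)\sigma$.

The loss at fork $n$ is $q(x_n)\Delta_n\le k(x_n+1)e^{-x_n}$. The function $(x+1)e^{-x}$ decreases on $x>0$, so the cumulative loss is at most
$$k\,e^{-Y}\big(Y+1+(Y+2)/\sigma\big).$$
This is at most 1 for large $X$, whatever $L$ is, which closes the induction. ∎

**Separated sequences.** A *gate* is a root fork of size 1. Let $\alpha$ be its rate. Fix numbers $G>0$, $y^0$, $T$, $\delta\in(0,1)$ and $b,\gamma$ with $\ell\le b-9\gamma<b\le1$. Also designate one branch of the gate as *hot* and the other as *cold*.

We call $(\lambda_i)$ *separated* if the steps split into consecutive blocks, each of at most $T/\alpha$ steps, with the following property. Take any solution, started from $y^0$, of
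$$y^{i+1}=y^i+\alpha\,p(y^i)q(y^i)\big(G-\lambda_iy^i+\xi^i\big),\qquad|\xi^i|\le2\delta.\tag{A.4}$$
The two branch probabilities are $p(y^i)$ and $q(y^i)$. In each block, the average of $\lambda_i$ weighted by the hot probability must be at least $b$. The average weighted by the cold probability must be at most $b-9\gamma$.

**Lemma 4 (The trap).** *Fix $G,y^0,T,\delta,b,\gamma$, the hot branch, the delay of the gate, and $\nu\in(0,1/4)$. For large $M$, there is a tree of length $O(M)$ rooted at the gate, with payoffs in $[\nu M,M]$, largest payoff $M$ and initial logits in $[-B,B]$, such that:*

*(a) For every $\lambda\in[\ell,1]$, every $\lambda$-stationary point has root value at least $M-3-2\log k$.*

*(b) If $(\lambda_i)$ is separated and (A.1) holds with $|\xi_s^i|\le\delta$, then the root value is at most $3\nu M$ at every step.*

*The constants do not depend on $\alpha$.*

*Proof.* **Construction.** Choose $X$ so large that Lemma 3 holds and
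$$\gamma X\ge4,\qquad \ell X\ge10,\qquad 6Xq(Y)\le\delta.$$
Each child of the gate is a fork called a *cap*, with a delay $m$ chosen below. The first child of a cap is a leaf with payoff $f$. We take $f=2\nu M+G$ on the first branch of the gate and $f=2\nu M$ on the second. The second child of a cap is a *main ladder* with top $M$ and height $M-f+2X$.

- The hot main ladder is plain and has threshold $b-2\gamma$.
- The cold main ladder has threshold $\ell/2$. Its exit $n$ is a plain ladder with top $w_n$, height $2X$ and threshold $b-6\gamma$.

All payoffs lie in $[2\nu M-6X,M]\subset[\nu M,M]$.

**Proof of (a).** If $\lambda\le b-5\gamma$, the hot main ladder has value at least $M-1$ by Lemma 3(d). If $\lambda\ge b-5\gamma$, Lemma 3(c) shows that each exit ladder has value at most $w_n-2X$. Then the cold main ladder has value at least $M-1$ by Lemma 3(d). Applying (A.2) to the cap and to the gate proves (a).

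**Choice of the delay.** By convexity, all logits stay in $[-B,B]$. Every fork $s$ below the gate has rate at most $\alpha k^{-m}$. During a block, its logit moves by at most $Tk^{-m}(M+B+1)$.

Write $d_sp_sq_s$ as the probability of its branch at the gate times a factor $\Phi_s$. The function $\log\Phi_s$ depends on the $O(M)$ logits on the path from the cap to $s$, and it is 1-Lipschitz in each. We can therefore choose $m=O(\log M)$ so that, within any block, each logit below the gate moves by at most 1 and $\max\Phi_s/\min\Phi_s\le1+\gamma$. The tree then has length $O(M)$.

Reweighting a probability distribution by such a factor moves it by at most $\gamma$ in total variation. So the block average of $\lambda_i$ with weights $d_sp_sq_s$ is within $\gamma$ of the average weighted by the branch probability.

**Proof of (b).** We claim that at the start of every block,
$$x_s\le X-1\ \text{ on main ladders},\qquad x_s\ge Y+1\ \text{ on caps and exit ladders}.\tag{A.5}$$
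Initialize these logits with equality, and initialize the gate at $y^0$.

Suppose (A.5) held at the start of every block up to the current one. Throughout these blocks, the respective bounds $x_s\le X$ and $x_s\ge Y$ hold. By Lemma 3(a), each main ladder has value in $[f-6X,f-2X]$. Each cap then has value in $[f-\delta,f]$. Hence the gate follows (A.4) through the current block, and its value is at most $2\nu M+G\le3\nu M$.

By separation, forks on the hot side have weighted average coefficient at least $b-\gamma$ in this block. Forks on the cold side have weighted average at most $b-8\gamma$.

A logit that starts at distance at least 1 from its bound in (A.5) still satisfies that bound at the end of the block. Any other logit stays at least $X-3$ if it is on a main ladder, and stays in $[Y,Y+3]$ otherwise. Its net change has the sign of the weighted average of $\Delta_s+\xi_s-\lambda x_s$. Lemma 3(a) and (b) give the following bounds.

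| Fork | Bound on $\Delta_s$ | Weighted average of $\Delta_s+\xi_s-\lambda x_s$ |
|---|---|---|
| Hot main ladder | $\le(b-2\gamma)X$ | $\le(b-2\gamma)X+1-(b-\gamma)(X-3)\le4-\gamma X\le0$ |
| Cold main ladder | $\le\ell X/2+1$ | $\le\ell X/2+2-\ell(X-3)\le5-\ell X/2\le0$ |
| Exit ladder | $\ge(b-6\gamma)X$ | $\ge(b-6\gamma)X-1-(b-8\gamma)(Y+3)\ge\gamma X-4\ge0$ |
| Cap | $\ge2X$ | $\ge2X-1-(Y+3)\ge0$ |

In each case (A.5) holds at the start of the next block. ∎

**The oscillator.** Let $g_*$ attain the maximum defining $\Gamma$. The oscillator tree has a root of size $\lfloor k/2\rfloor$, with logit $u$ and rate $\tau$. Its first child is a leaf with payoff $M-g_*q(\rho g_*)$ and label 1. Its second child is a fork with logit $z$, whose first and second leaves have payoffs $M$ and $M-g_*$ and labels 0.

The value difference at the root is
$$F(z)=g_*\big(q(z)-q(\rho g_*)\big).$$
It is strictly decreasing, with $F(g_*)=\Gamma$ and $F(\rho g_*)=0$. In the time variable $t=\tau i$, (A.1) is a perturbed Euler scheme for
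$$\dot u=P(u)(1-P(u))\big(F(z)-\lambda u\big),\qquad \dot z=c\,(1-P(u))\,p(z)q(z)\,(g_*-\lambda z),\tag{A.6}$$
where $c>0$ depends only on $k$.

**Lemma 5 (Persistent oscillation).** *Fix $0<u_1\le u_2<\Gamma$. There are constants $0<T_1<T_2$ and $C_1$ such that the following holds for all small $\delta$. Start from $(u_1,\rho g_*)$ with $\tau\le\delta$ and $|\xi|\le\delta$. Suppose that:*

- *once $u\le u_1-\delta$ has held for time $\delta$, we have $\lambda=1$, and this persists while $u\le u_2-\delta$;*
- *once $u\ge u_2+\delta$ has held for time $\delta$, we have $\lambda=\ell$, and this persists while $u\ge u_1+\delta$.*

*Then time splits into alternating high and low phases with durations in $[T_1,T_2]$. Except within $C_1\delta$ of their endpoints, $\lambda=1$ in high phases and $\lambda=\ell$ in low phases. Moreover, $u\ge-C_1\delta$ at all times.*

*Proof.* By convexity, $z\in[g_*-\delta,\rho(g_*+\delta)]$, and then $u\in[-O(\delta),\rho\Gamma+O(\delta)]$. So the run stays in a fixed compact set, and the last claim holds.

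**Exact trajectories.** Define the compact segments
$$\Sigma_1=\{(u_1,z):z\in[g_*,\rho g_*],\ F(z)\le\ell u_1\},$$
$$\Sigma_2=\{(u_2,z):z\in[g_*,\rho g_*],\ F(z)\ge u_2\}.$$
Solve (A.6) with $\lambda=1$ from a point of $\Sigma_1$. Initially $z>g_*$, since $F(z)<\Gamma$. So $z$ decreases strictly to $g_*$, $F(z)$ increases to $\Gamma$, and $u\to\Gamma$.

The quantity $F(z)-u$ starts negative and has a positive derivative whenever it vanishes. Thus $u$ first falls and then rises. It equals $u_2$ at exactly one positive time. At that time, $F(z)>u_2$ and $z\in(g_*,\rho g_*)$.

Likewise, with $\lambda=\ell$ from a point of $\Sigma_2$, $z$ increases strictly to $\rho g_*$, while $u$ first rises and then falls to zero. It equals $u_1$ at exactly one positive time. At that time, $F(z)<\ell u_1$ and $z\in(g_*,\rho g_*)$.

These crossings are transversal, so their times and locations are continuous in the starting point. By compactness, the times lie in a compact subset of some interval $(T_1,T_2)$ with $T_1>0$. There is also $c_0\in(0,\ell u_1)$ such that all the strict inequalities at the crossings hold with margin $2c_0$.

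**The actual run.** Suppose that at some step
$$u\text{ is within one step's movement of }u_1,\qquad z\in[g_*,\rho g_*],\qquad F(z)\le\ell u_1-c_0.\tag{A.7}$$
This holds initially. Measure time from this step.

In a fixed neighborhood of such points $u$ is positive, and $F(z)-\lambda u+\xi\le-c_0/2$ for *every* $\lambda\in[\ell,1]$. So for a fixed time $t_0>0$, $u$ falls at a speed bounded below, whatever the controller does. Within time $O(\delta)$ we therefore have $\lambda=1$. This persists until the first time $t_*>t_0$ at which $u>u_2-\delta$.

Until time $\min\{t_*,T_2\}$, Grönwall's inequality keeps the run within $O(\delta)$ of the exact trajectory from $\Sigma_1$ with the same initial $z$. That trajectory is below $u_2$ by a fixed margin at $t_0$. It has a single minimum in $u$ and crosses $u_2$ at a speed bounded below. Hence $t_*$ is within $O(\delta)$ of its crossing time.

Near the crossing, $F(z)-\lambda u+\xi\ge c_0$ for every $\lambda\in[\ell,1]$. So $u$ passes $u_2$ within a further time $O(\delta)$, and we end the high phase at that step. There $u$ is within one step's movement of $u_2$, $z\in[g_*,\rho g_*]$ and $F(z)\ge u_2+c_0$.

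The same argument with the signs reversed gives a low phase that ends in (A.7). Since (A.7) is restored exactly, the errors do not accumulate. ∎

**Lemma 6 (The oscillation is separated).** *Put $\gamma=(1-\ell)T_1/(144T_2)$ and $b=1-9\gamma$. For every small $\delta$, there are $G$ and $K_0$ with the following property. If $\tau\le\delta$ and $\alpha/\tau\ge K_0$, then every coefficient sequence as in the conclusion of Lemma 5 is separated. Here $y^0=G$, $T=2T_2\alpha/\tau$, and the second branch is hot.*

*Proof.* Let each block consist of a high phase and the following low phase. Since $\rho>1$, we can choose $G$ so large that
$$p(G-1)\ge\tfrac12,\qquad q(\rho G-1)\le\delta\,q(G).$$
Assume $2\rho\delta\le1/2$. By convexity, solutions of (A.4) stay in $[G-1,\rho(G+1)]$. On this interval, $pq$ is bounded below.

While $\lambda$ is constant, the distance from $y$ to $[G/\lambda-\frac12,\,G/\lambda+\frac12]$ contracts by a factor $1-c'\alpha$ per step, where $c'>0$ depends only on $G,k,\rho$. For large $K_0$, we get $|y-G/\lambda|\le1$ after time $\delta$.

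Since $\log q$ is 1-Lipschitz, $q(y)\le e\,q(G)$ at all times. Outside a set of duration $O(\delta)$ in each block, we have:

- $\lambda=1$ and $q(y)\ge q(G)/e$ in the high phase;
- $\lambda=\ell$ and $q(y)\le\delta\,q(G)$ in the low phase.

For small $\delta$, each of these two parts lasts at least $T_1/2$. Summing over a block gives
$$\frac{\sum q(y^i)(1-\lambda_i)}{\sum q(y^i)}\le\frac{O(\delta)\,q(G)}{T_1q(G)/(2e)}\le9\gamma$$
for small $\delta$, because the implicit constant does not depend on $G$. Since $\frac12\le p(y)\le1$, we also have
$$\frac{\sum p(y^i)(1-\lambda_i)}{\sum p(y^i)}\ge\frac{(1-\ell)T_1/4}{2T_2}=18\gamma.$$
So the hot average is at least $b$ and the cold average is at most $b-9\gamma$. ∎

### A.3 Proofs omitted in Section 3

#### A.3.1 Proof of Proposition 1

By Lemma 1, it suffices to show that the centered logits are bounded. In (A.3), coordinate $a$ changes by
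$$\eta\,d(s)\,\pi(a|s)\big[A(s,a)+\lambda_i(\langle\pi,y_s\rangle-y_{s,a})\big].$$
We have $\langle\pi,y_s\rangle\ge0$, because $y_s$ has mean zero and larger coordinates have larger probabilities. Also $|A(s,a)|\le H$. So the coordinate increases whenever it is below $-H/\lambda_{\rm low}$.

By (2.1), a coordinate never falls by more than $\eta(H+\log k)$ in one step. All coordinates are therefore bounded below. Since they sum to zero, they are bounded. ∎

#### A.3.2 Proof of Theorem 1

**Choice of the skeleton.** Choose a rational $\mu'\in(0,\mu)$ that still satisfies the first inequality in (3.1), and put $\nu=(\mu-\mu')/4$. For a small $u_1>0$, define $u_2$ and $\chi$ by
$$\mu'\big(P(u_2)-P(u_1)\big)\log k=h_{\rm high}-h_{\rm low},$$
$$\big((1-\mu')\chi+\mu'P(u_1)\big)\log k=h_{\rm low}.$$
By (3.1) and $P(0)\le\frac12$, we have $u_1\le u_2<\Gamma$ and $\chi\in[0,1]$ when $u_1$ is small. We also require $u_1\log k\le\epsilon/2$.

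Give a fraction $\mu'$ of the prompts the oscillator tree, started at $(u_1,\rho g_*)$. Give the others the tree of Lemma 4, with every label equal to $\chi$. Whatever happens in these trap trees, Lemma 2(c) will give
$$\Big|h_i-h_{\rm low}-\mu'\big(P(u^i)-P(u_1)\big)\log k\Big|\le\zeta.\tag{A.8}$$

We choose the remaining parameters in the following order.

1. Take $\delta$ small enough for Lemmas 5 and 6 and for the estimates below, with $C_1\delta\log k\le\epsilon/4$. This fixes $G$ and $K_0$.
2. Take $0<\zeta\le\min\{\delta,\ \epsilon/4,\ \frac12(\mu-\mu')\log k\}$ such that $\mu'|P(u_j\pm\delta)-P(u_j)|\log k\ge2\zeta$ for $j=1,2$.
3. Give the gate no delay, and give the oscillator root a delay $m_1$. Then $\tau\le2k^{-m_1}$. The ratio $\alpha/\tau$ is at least $k^{m_1}$ and depends only on $k$ and $m_1$. Choose $m_1$ so that $2k^{-m_1}(N(\zeta)+1)\le\delta$ and $k^{m_1}\ge K_0$.
4. For large $M$, apply Lemma 4 with the parameters of Lemma 6, and then apply Lemma 2.

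The task has optimal return $M$ and horizon $O(M)$. The lower bound required of $M$ and the implicit constant depend only on the quantities listed in the theorem.

**Proof of (I).** By Lemma 2(d), a constant coefficient $\lambda$ gives convergence to $\bar\pi^\lambda$, whose fork logits are $\lambda$-stationary. The trap trees have value at least $M-3-2\log k$ by Lemma 4(a). The oscillator trees have value at least $M-2-2\log k$ by (A.2). Lemma 2(c) then gives a return of at least $M-4-2\log k$, which is (3.2) in the original units. Lemma 2(d) also gives the claim for vanishing increments.

At $\bar\pi^1$ we have $z=g_*+O(\delta)$ and $u=\Gamma+O(\delta)>u_2+\delta$. At $\bar\pi^\ell$ we have $z=\rho g_*+O(\delta)$ and $u=O(\delta)<u_1-\delta$. By (A.8), the two limiting entropies lie on opposite sides of the band. By continuity in $\lambda$, every value in the band is attained.

**Proof of (II).** By (A.8) and the choice of $\zeta$,
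$$u\le u_1-\delta\ \Rightarrow\ h_i\le h_{\rm low}-\zeta,\qquad u\le u_2-\delta\ \Rightarrow\ h_i\le h_{\rm high}-\zeta,$$
$$u\ge u_2+\delta\ \Rightarrow\ h_i\ge h_{\rm high}+\zeta,\qquad u\ge u_1+\delta\ \Rightarrow\ h_i\ge h_{\rm low}+\zeta.$$
Property (R1) now gives the switching required in Lemma 5. The required persistence follows from (R2) if $h_{\rm low}<h_{\rm high}$. If $h_{\rm low}=h_{\rm high}$, then $u_1=u_2$ and it follows from (R1) itself.

By Lemmas 5 and 6, the coefficient sequence of the run is separated. Lemma 4(b) gives, at every step,
$$V^i\le\mu'M+3\nu M+\zeta\le\mu M.$$

Finally, $u\ge-C_1\delta$ and $P$ is 1-Lipschitz, so (A.8) gives $h_i\ge h_{\rm low}-\epsilon$. Also $P(u)-P(u_1)\le1-P(0)=\lceil k/2\rceil/k$. Together with $\zeta\le\frac12(\mu-\mu')\log k$, this gives the upper bound on $h_i$. ∎

#### A.3.3 Proof of Theorem 2

We show that the schedule is separated, with its periods as blocks. Let $N_0$ be the period and $\bar\lambda\in(\ell,1)$ the mean. Put $\phi_i=\lambda_i-\bar\lambda$. Over one period,
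$$\sum_i\phi_i=0,\qquad S:=\sum_i\phi_i^2>0,\qquad\sum_{j<i}\phi_j\phi_i=-S/2.$$

Give the gate a large delay, so that its rate $\alpha$ is small. In (A.4), take $G=\bar\lambda$, $y^0=1$ and $\delta=\alpha$. By convexity, $y^i\in[\ell/2,2\rho]$. All implicit constants below are independent of $\alpha$, of the block and of the errors $\xi^i$.

If a block starts at $y$, its net change is
$$\alpha\,p(y)q(y)\,N_0\bar\lambda\,(1-y)+O(\alpha^2).$$
So from one block to the next, $|y-1|$ contracts by a factor $1-c\alpha$ for some $c>0$, up to an error $O(\alpha^2)$. Hence $y^i=1+O(\alpha)$ at all steps, and
$$y^{i+1}-y^i=-\alpha\,p(1)q(1)\,\phi_i+O(\alpha^2).$$

For $\psi\in\{p,q\}$, expanding around the first point $y$ of a block gives
$$\sum_i\psi(y^i)\phi_i=\psi'(1)\sum_i(y^i-y)\phi_i+O(\alpha^2)=\frac\alpha2\,p(1)q(1)\,\psi'(1)\,S+O(\alpha^2).$$
Since $p'(1)>0>q'(1)$, there is $c''>0$ such that, for small $\alpha$, the $p$-weighted average of $\lambda_i$ is at least $\bar\lambda+c''\alpha$. The $q$-weighted average is at most $\bar\lambda-c''\alpha$.

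Fix such an $\alpha$. The schedule is separated with the first branch hot, $b=\bar\lambda+c''\alpha$, $\gamma=2c''\alpha/9$ and $T=\alpha N_0$. Apply Lemma 4 with $\nu=\mu/4$ and all labels equal to 1. Then apply Lemma 2 with $\zeta=\delta$ and a single prompt.

Under the periodic schedule, $V^i\le3\nu M+\zeta\le\mu M$ at every step. Under any constant coefficient, Lemmas 2 and 4(a) give (3.2), as in the proof of Theorem 1. ∎
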